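# Sparse and Low-Rank Tensor Decomposition Without Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Rao and Tang showed that, under an incoherence condition, a low-rank tensor can be separated exactly from a sparse corruption by solving four convex matrix problems. Their proof invokes the matrix recovery theorem of Chandrasekaran, Sanghavi, Parrilo and Willsky, which rests on the construction of a dual certificate. We give a short, self-contained proof that needs no certificate. For each competing decomposition we write down one explicit matrix, and an inner product with it shows that the competitor costs more than the true decomposition. The argument covers the full range of regularization parameters in the original theorem. It also widens that range and relaxes the incoherence threshold from $1/6$ to $1/4$.

## 1 Introduction

Low-rank tensor factorization is a basic step in estimating topic models, mixtures and other latent variable models [1]. When a few entries of the data are grossly wrong, one observes $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, with $\boldsymbol X$ of low rank and $\boldsymbol Y$ sparse, and must separate the two. Shah, Rao and Tang [10] do so by contracting $\boldsymbol Z$ to four matrices, splitting each by convex optimization [2, 3], and applying Leurgans' algorithm [9] to the low-rank parts. Their main result [10, Theorem 3.1] is a deterministic condition on $\boldsymbol X$ and $\boldsymbol Y$ under which this procedure is exact.

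In this paper we give a simpler proof of that result. The difficulty lies in the convex step, for which [10] cites [3, Theorem 2]. The proof of the cited theorem has four parts:

1. Show that two tangent spaces are transverse.
2. Prove a uniqueness criterion in terms of a dual certificate, that is, a common subgradient of the two terms of the objective.
3. Obtain a candidate certificate from a linear system on the sum of the tangent spaces.
4. Bound its components through coupled inequalities.

Later generalizations [4, 11] keep this scheme. The sharper analyses in [5, 8] use different incoherence parameters and also construct dual certificates.

Our proof omits all four parts. A certificate must rule out every perturbation at once, so it has to satisfy exact equations on both tangent spaces. To rule out a single perturbation $H$, it suffices to find a nuclear norm subgradient that is entrywise *close* to a multiple of the sign pattern of $H$ on the corrupted entries. Such a subgradient has a one-line formula, and the triangle inequality bounds its error.

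Several ingredients are classical. The form of nuclear norm subgradients is due to Watson [12]. Choosing a subgradient that depends on the perturbation is standard in the uniqueness criteria of [2, 3]. Comparing the mass of a perturbation on and off a support is familiar from Donoho and Huo [6]. Our formula resembles the leading term of the least squares certificates in [2, 5]. The change is to use the signs of the perturbation in place of those of the corruption, with an amplitude larger than the regularization parameter. The resulting slack makes all correction terms unnecessary. The algorithm and the reduction to matrices belong to [10], and the diagonalization step goes back to Jennrich [7] and to Leurgans, Ross and Abel [9].

### 1.1 Problem Setup

We follow the notation of [10]. Let $\boldsymbol Z=\boldsymbol X+\boldsymbol Y\in\mathbb R^{n_1\times n_2\times n_3}$, where

$$\boldsymbol X=\sum_{i=1}^r\lambda_i\,u_i\otimes v_i\otimes w_i,$$

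$r\ge1$, the scalars $\lambda_i$ are non-zero, and the factors are unit vectors. The matrices $U,V,W$ have columns $u_i,v_i,w_i$ respectively.

**Assumption 1.1.** *Each of $U,V,W$ has full column rank.*

For $a\in\mathbb R^{n_3}$ and $c\in\mathbb R^{n_1}$, the mode-3 and mode-1 *contractions* of $\boldsymbol X$ are the matrices

$$[X_a^3]_{ij}=\sum_k\boldsymbol X_{ijk}a_k,\qquad [X_c^1]_{jk}=\sum_i\boldsymbol X_{ijk}c_i.$$

Those of $\boldsymbol Y$ and $\boldsymbol Z$ are defined in the same way. In particular,

$$X_a^3=UD_aV^T,\qquad D_a=\operatorname{diag}\big(\lambda_i\langle w_i,a\rangle\big).\tag{1}$$

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the entrywise norms. The pseudoinverse of $M$ is $M^\dagger$, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. Expanding $N$ by its singular value decomposition gives $\langle M,N\rangle\le\|M\|\,\|N\|_*$.

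### 1.2 Incoherence

The two parameters we need were introduced in [3]. Let $T_{U,V}$ be the space of matrices of the form $UA^T+BV^T$. For a set $\Gamma$ of matrix positions, put

$$\zeta(U,V)=\max\{\|M\|_\infty: M\in T_{U,V},\ \|M\|\le1\},$$

$$\mu(\Gamma)=\max\{\|N\|: N\text{ vanishes outside }\Gamma,\ \|N\|_\infty\le1\}.$$

Let $\Omega^{(3)}$ be the set of pairs $(i,j)$ with $\boldsymbol Y_{ijk}\ne0$ for some $k$. Let $\Omega^{(1)}$ be the set of pairs $(j,k)$ with $\boldsymbol Y_{ijk}\neq0$ for some $i$. Every mode-$k$ contraction of $\boldsymbol Y$ vanishes outside $\Omega^{(k)}$. We abbreviate

$$\zeta_3=\zeta(U,V),\qquad \zeta_1=\zeta(V,W),\qquad \mu_k=\mu(\Omega^{(k)}),$$

and read $1/\mu$ as $+\infty$ when $\mu=0$.

## 2 Algorithm for Tensor Decomposition

The algorithm relies on the classical fact that two uncorrupted contractions determine two sets of factors.

**Lemma 2.1** ([7, 9]). *Let Assumption 1.1 hold, and let $a,b$ be independent and uniform on the unit sphere of $\mathbb R^{n_3}$. Almost surely, $D_a$ and $D_b$ are invertible and the ratios $\theta_i=\langle w_i,a\rangle/\langle w_i,b\rangle$ are distinct. In that event, the non-zero eigenvalues of each of*

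$$M_1=X_a^3(X_b^3)^\dagger,\qquad M_2^T=\big((X_b^3)^\dagger X_a^3\big)^T$$

*are exactly $\theta_1,\dots,\theta_r$. They are simple, with eigenvectors $u_i$ and $v_i$ respectively.*

To remove the corruption from a contraction $Z_v^k$, one solves

$$\underset{\mathcal X,\mathcal Y}{\text{minimize}}\quad\|\mathcal X\|_*+\nu_k\|\mathcal Y\|_1\qquad\text{subject to}\quad\mathcal X+\mathcal Y=Z_v^k.\tag{2}$$

---

**Algorithm 1** (Shah, Rao and Tang [10])

**Input:** $\boldsymbol Z$ and parameters $\nu_1,\nu_3$.

1. Draw independent uniform unit vectors $a,b\in\mathbb R^{n_3}$ and $c,d\in\mathbb R^{n_1}$.
2. Solve (2) for $Z_a^3,Z_b^3,Z_c^1,Z_d^1$. Denote the $\mathcal X$ parts of the solutions by $L_a,L_b,L_c,L_d$.
3. Compute unit eigenvectors of $L_aL_b^\dagger$ and $(L_b^\dagger L_a)^T$ for the non-zero eigenvalues. Match them by eigenvalue into pairs $(\hat u_i,\hat v_i)$.
4. Do the same with $L_c,L_d$ to get pairs $(\tilde v_i,\hat w_i)$. Reorder these pairs and change their signs so that $\tilde v_i=\hat v_i$.
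5. Solve $L_a=\sum_i\hat\lambda_i\langle\hat w_i,a\rangle\,\hat u_i\hat v_i^T$ for the scalars $\hat\lambda_i$.

**Output:** $\hat{\boldsymbol X}=\sum_i\hat\lambda_i\,\hat u_i\otimes\hat v_i\otimes\hat w_i$ and $\hat{\boldsymbol Y}=\boldsymbol Z-\hat{\boldsymbol X}$.

---

**Remark** We have corrected two misprints in the listing in [10] so that it agrees with the text of that paper. First, mode $k$ always uses the parameter $\nu_k$. Second, step 4 uses $L_d^\dagger L_c$. The printed $L_c^\dagger L_d$ gives the same eigenvectors with reciprocal eigenvalues, which would have to be matched accordingly.

## 3 Main Results

We now state the recovery guarantee. Complete proofs, including that of Lemma 2.1, are in the supplementary material below. For $\zeta\mu<1/4$, define the non-empty interval

$$I(\zeta,\mu)=\left(\frac{\zeta}{1-2\zeta\mu},\ \frac{1-2\zeta\mu}{\mu}\right).$$

**Theorem 3.1.** *Let $\boldsymbol Z=\boldsymbol X+\boldsymbol Y$, with $\boldsymbol X$ satisfying Assumption 1.1. Suppose that $\zeta_k\mu_k<1/4$ and $\nu_k\in I(\zeta_k,\mu_k)$ for $k=1,3$. Then Algorithm 1 returns $(\hat{\boldsymbol X},\hat{\boldsymbol Y})=(\boldsymbol X,\boldsymbol Y)$ with probability one over the contraction vectors.*

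The substance of the theorem is the following inequality for matrices.

**Lemma 3.2.** *Let $L$ have column space $\operatorname{span}(U)$ and row space $\operatorname{span}(V)$, and let $S$ vanish outside $\Gamma$. Put $\zeta=\zeta(U,V)$ and $\mu=\mu(\Gamma)$. If $\zeta\mu<1/4$ and $\nu\in I(\zeta,\mu)$, then*

$$\|L+H\|_*+\nu\|S-H\|_1>\|L\|_*+\nu\|S\|_1\qquad\text{for all }H\ne0.$$

The main theorem of [10] is a special case of Theorem 3.1. It is contained in part (a) of the next statement.

**Corollary 3.3.** *Let Assumption 1.1 hold, and let $\zeta_k\mu_k\le1/6$ for $k=1,3$. Algorithm 1 recovers $(\boldsymbol X,\boldsymbol Y)$ almost surely if each $\nu_k$ is chosen in either of the following ways.*

*(a) It is any point of the interval*

$$\left(\frac{\zeta_k}{1-4\zeta_k\mu_k},\ \frac{1-3\zeta_k\mu_k}{\mu_k}\right),$$

*in particular any value $(3\zeta_k)^p/\mu_k^{1-p}$, $p\in[0,1]$, that lies in this interval.*

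*(b) It equals $(3\zeta_k)^p/(2\mu_k)^{1-p}$ for an arbitrary $p\in[0,1]$, where $\mu_k>0$.*

**Remark** In [10, Theorem 3.1], the explicit values in (a) come with the words "in these respective intervals". That restriction cannot be dropped. Take $\boldsymbol X=u^{\otimes3}$ with $u=n^{-1/2}(1,\dots,1)^T$, and $\boldsymbol Y=e_1^{\otimes3}$. Then $\mu_k=1$. With $P=uu^T$, each $M\in T_{U,V}$ equals $PM+(I-P)MP$, so $\zeta_k\le2/\sqrt n<1/6$ for $n>144$.

The choice $p=0$ gives $\nu_k=1$. Since $\|\cdot\|_*\le\|\cdot\|_1$, the pair $(Z_v^k,0)$ then minimizes (2). With these minimizers the algorithm returns $\hat{\boldsymbol X}=\boldsymbol Z$, because $\boldsymbol Z$ itself satisfies Assumption 1.1. The extra factor $2$ in (b), which also appears in [10, Corollary 3.4] and [11], makes every $p$ admissible.

## 4 Extensions

The proof of Lemma 3.2 also applies when sparsity is measured by degree. Let $\beta$ be the largest length of the projection of a coordinate vector onto $\operatorname{span}(U)$, $\operatorname{span}(V)$ or $\operatorname{span}(W)$. Let $\Delta\ge1$ bound the number of positions in each row and column of $\Omega^{(1)}$ and $\Omega^{(3)}$.

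**Proposition 4.1.** *Under Assumption 1.1, Algorithm 1 recovers $(\boldsymbol X,\boldsymbol Y)$ almost surely whenever $4\beta^2<\nu_k<1/\Delta-4\beta^2$ for $k=1,3$.*

Such parameters exist when $\beta^2\Delta<1/8$, whereas [10, Corollary 3.4] requires $\beta\Delta<1/12$. For matrices, this quadratic dependence on $\beta$ is due to [5, 8]. We include it to show that it too needs no certificate.

# Supplementary Material

## 1 Leurgans' Algorithm

We include the standard diagonalization argument so that no step depends on a citation.

*Proof of Lemma 2.1.* A uniform unit vector avoids any fixed hyperplane through the origin almost surely. Hence all $\langle w_i,a\rangle$ and $\langle w_i,b\rangle$ are non-zero almost surely. Given such a $b$ and $i\ne j$, the equality $\theta_i=\theta_j$ requires $a$ to be orthogonal to the non-zero vector $\langle w_j,b\rangle w_i-\langle w_i,b\rangle w_j$. This also has probability zero.

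By (1), $X_a^3$ and $X_b^3$ have the same row space, and $(X_b^3)^\dagger X_b^3$ is the orthogonal projection onto it. Thus $M_1X_b^3=X_a^3$, that is, $M_1UD_bV^T=UD_aV^T$. Cancelling $V^T$, which has full row rank, gives $M_1u_i=\theta_iu_i$. Since $M_1$ has rank at most $r$, these $r$ distinct numbers are all of its non-zero eigenvalues, and each is simple. The same argument for the transposed contractions gives the claim for $M_2^T$. $\square$

## 2 Proofs

*Proof of Lemma 3.2.* Put

$$t=\min\{2\nu,\,1/\mu\},\qquad\delta=\zeta(1+t\mu).$$

The hypothesis $\nu\in I(\zeta,\mu)$ says that $\zeta(1+2\nu\mu)<\nu$ and $2\zeta<1/\mu-\nu$. Both left-hand sides are at least $\delta$, so

$$\delta<\min\{\nu,\,1/\mu-\nu\}=t-\nu\le\nu.\tag{3}$$

Fix $H\ne0$. Let $F$ have entries $t\operatorname{sign}(H_{ij})$ on $\Gamma$ and zero elsewhere, so that $\|F\|\le t\mu\le1$. Take a compact singular value decomposition $L=U_0\Sigma V_0^T$, put $P=U_0U_0^T$ and $Q=V_0V_0^T$, and define

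$$G=U_0V_0^T+(I-P)F(I-Q).$$

The two summands have norm at most $1$, orthogonal column spaces and orthogonal row spaces. Hence $\|G\|\le1$. The second summand is orthogonal to $L$, so $\langle G,L\rangle=\|L\|_*$. Moreover, $G-F=U_0V_0^T-PF-(I-P)FQ$ lies in $T_{U,V}$, so

$$\|G-F\|_\infty\le\zeta\,\|G-F\|\le\zeta(1+t\mu)=\delta.\tag{4}$$

Let $h_{\rm in}$ and $h_{\rm out}$ be the sums of $|H_{ij}|$ over $\Gamma$ and over its complement. Since $\langle F,H\rangle=t\,h_{\rm in}$, (4) gives

$$\|L+H\|_*\ge\langle G,L+H\rangle\ge\|L\|_*+t\,h_{\rm in}-\delta\,(h_{\rm in}+h_{\rm out}).$$

Since $S$ vanishes outside $\Gamma$,

$$\|S-H\|_1\ge\|S\|_1-h_{\rm in}+h_{\rm out}.$$

The objective therefore increases by at least

$$(t-\nu-\delta)\,h_{\rm in}+(\nu-\delta)\,h_{\rm out},\tag{5}$$

which is positive by (3). $\square$

*Proof of Theorem 3.1.* Work on the almost sure event on which Lemma 2.1 holds for $a,b$ and, with $(V,W,U)$ in place of $(U,V,W)$, for $c,d$.

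By (1), $X_a^3$ has column space $\operatorname{span}(U)$ and row space $\operatorname{span}(V)$, while $Y_a^3$ vanishes outside $\Omega^{(3)}$. Every feasible point of (2) for $Z_a^3$ has the form $(X_a^3+H,\,Y_a^3-H)$. Lemma 3.2 therefore gives $L_a=X_a^3$. Likewise $L_b=X_b^3$, $L_c=X_c^1$ and $L_d=X_d^1$.

By Lemma 2.1, steps 3 and 4 find the pairs $(u_i,v_i)$ and $(v_i,w_i)$, up to order and signs. No two of the $v_i$ are parallel, so step 4 matches these pairs correctly. After relabelling,

$$\hat u_i\otimes\hat v_i\otimes\hat w_i=\varepsilon_i\,u_i\otimes v_i\otimes w_i,\qquad\varepsilon_i\in\{-1,1\}.$$

Thus $\hat\lambda_i=\varepsilon_i\lambda_i$ solves the system in step 5. It is the only solution, because the matrices $u_iv_i^T$ are linearly independent and $\langle w_i,a\rangle\ne0$. Hence $\hat{\boldsymbol X}=\boldsymbol X$ and $\hat{\boldsymbol Y}=\boldsymbol Y$. $\square$

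*Proof of Corollary 3.3.* Drop the index $k$. The interval in (a) is contained in $I(\zeta,\mu)$, as one sees by comparing endpoints. For (b), the bound $\zeta\mu\le1/6$ gives

$$\frac{\zeta}{1-2\zeta\mu}<3\zeta\le\frac1{2\mu}<\frac{1-2\zeta\mu}{\mu}.$$

The value in (b) is a weighted geometric mean of $3\zeta$ and $1/(2\mu)$, so it also lies in $I(\zeta,\mu)$. Theorem 3.1 applies in both cases. $\square$

*Proof of Proposition 4.1.* Define $F$ and $G$ as in the proof of Lemma 3.2, now with $t=1/\Delta$. All absolute row and column sums of $F$ are at most $1$, so $\|F\|\le1$ by the Cauchy–Schwarz inequality. As before, $\|G\|\le1$ and $\langle G,L\rangle=\|L\|_*$.

The rows of $U_0$ and $V_0$ have length at most $\beta$. The entries of $U_0V_0^T$, $P$ and $Q$ are therefore at most $\beta^2$ in absolute value. The bounds on the row and column sums of $F$ give the same estimate for $PF$ and $FQ$. Also $|(PFQ)_{ij}|\le\|Pe_i\|_2\,\|F\|\,\|Qe_j\|_2\le\beta^2$. Hence

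$$\|G-F\|_\infty=\|U_0V_0^T-PF-FQ+PFQ\|_\infty\le4\beta^2.$$

The lower bound (5) thus holds with $\delta=4\beta^2$, and it is positive for the stated parameters. Step 2 of the algorithm therefore recovers the four contractions of $\boldsymbol X$, and the rest of the proof of Theorem 3.1 is unchanged. $\square$
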